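# How Much Must a Large Margin Classifier Unlearn?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classifiers which receive patterns one at a time, express a homogeneous hyperplane as a non-negative combination of them, and must be nearly optimal after every arrival. Unlearning is the total decrease of the coefficients, normalised to unit threshold. We determine how much of it is needed in the worst case, with the dimension unrestricted.

For separable data with maximum margin $\gamma$, keeping a fraction $f\in[1/2,1)$ of the maximum margin costs $\frac{2f-1}{2f(1-f)}\gamma^{-2}$, and this constant is sharp. For the 1-norm soft margin problem, with coefficients confined to the dual box, relative accuracy $\delta$ costs $\Theta(1/(e^\delta-1))$ times the optimal objective. In the same setting, with fixed penalty and radius, the best approximation ratio on $N$ patterns without unlearning is $\frac12\ln N\pm O(\ln\ln N)$. If insertions and deletions are interleaved, any fixed accuracy costs $\Theta(\sqrt N)$ per deletion, amortised. The upper bounds come from online Perceptron-like algorithms, while the lower bounds hold even if the whole sequence is known in advance.

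## 1. Introduction

A Support Vector Machine (SVM) (Cortes & Vapnik, 1995) assigns a non-negative coefficient to each training pattern. As the training set grows, some of these coefficients turn out to be too large. Incremental solvers therefore spend part of their effort taking back earlier decisions (Cauwenberghs & Poggio, 2000; Bordes et al., 2005).

The classical Perceptron with margin takes nothing back, and its guarantee stops at one half of the maximum margin (Krauth & Mézard, 1987). Perceptron-like algorithms with better guarantees shrink the weight vector, raise the threshold or remove individual contributions (Gentile, 2001; Li & Long, 2002; Panagiotakopoulos & Tsampouka, 2011; 2012). Each of these devices lowers old coefficients relative to the threshold. The Margin Perceptron with Unlearning (MPU) of Panagiotakopoulos & Tsampouka (2010) does so explicitly and counts the steps involved.

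The MPU also approximates the 1-norm soft margin solution. Its authors attribute this success to unlearning, and they attribute the failure of the capped Perceptron of Guyon & Stork (1999) to irreversibility. Their analysis shows that unlearning suffices. It leaves open whether every algorithm needs it, and in what quantity.

We answer both questions for algorithms which must be accurate on every prefix of the data. For the hard margin we obtain the exact trade-off between margin and unlearning. The required amount vanishes precisely at $f=1/2$, so the classical constant limits every irreversible algorithm, whatever its step sizes, replay strategy or computational power.

The 1-norm soft margin problem behaves differently when the coefficients obey the dual box constraints. No constant approximation ratio is then possible without unlearning, although the amount needed falls exponentially with the ratio. At high accuracy the MPU turns out to be asymptotically optimal, including its leading constant. At low accuracy the optimal order is reached by a new algorithm which erases its oldest updates.

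Earlier analyses bound the updates of particular algorithms (Moran et al., 2018; Ho-Nguyen et al., 2025) or the support of one final solution (Gärtner & Jaggi, 2009). We know of no previous lower bound on unlearning valid for all algorithms. Our measure is a form of *recourse*, as studied for matchings (Bernstein et al., 2019) and for non-negative linear constraints (Bhattacharya et al., 2023). Our patterns, by contrast, have arbitrary signs.

The upper bounds build on three known ideas: the potential underlying the MPU analysis, the exponential growth argument of online primal-dual methods (Buchbinder & Naor, 2009), and the oldest-first removal of the Forgetron (Dekel et al., 2008).

Section 2 introduces the model and two algorithms. Section 3 proves the upper and lower bounds. Section 4 comments on implementation and Section 5 concludes.

## 2. Margin Perceptrons with Minimal Unlearning

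Patterns $y_1,\dots,y_N$, already multiplied by their labels, arrive in a real Hilbert space and satisfy $\|y_k\|\le R$. There is no separate bias term.

A *schedule* is a sequence of non-negative vectors $\alpha^0=0,\alpha^1,\dots,\alpha^N$ with $\alpha^t_k=0$ for $k>t$. It is *online* if $\alpha^t$ does not depend on later patterns. Earlier patterns may be revisited freely. We write

$$w=\sum_k\alpha_ky_k,\qquad S=\sum_k\alpha_k,\qquad m_k=w\cdot y_k,$$

so that $\|w\|^2=\sum_k\alpha_km_k$. The amounts unlearned and learned up to time $t$ are

$$U_t=\sum_{s\le t}\sum_k(\alpha_k^{s-1}-\alpha_k^s)_+,\qquad V_t=\sum_{s\le t}\sum_k(\alpha_k^{s}-\alpha_k^{s-1})_+=U_t+S_t .$$

In upper bounds we charge every individual step taken between arrivals, which can only overestimate these quantities.

Suppose first that the data are separable, and let $\gamma_t=\max_{\|v\|=1}\min_{k\le t}v\cdot y_k$. A schedule *attains the fraction* $f$ if, for every $t$,

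$$w_t\cdot y_k\ge1\quad(k\le t),\qquad \|w_t\|\le \frac1{f\gamma_t}. \tag{1}$$

Any non-negative combination with margin at least $f\gamma_t$ can be normalised to satisfy (1). After this normalisation, weight shrinking and threshold growth both count as unlearning.

For the 1-norm soft margin problem with penalty $C$, let

$$J_t(w)=\tfrac12\|w\|^2+C\sum_{k\le t}(1-w\cdot y_k)_+,\qquad J_t^*=\min_wJ_t(w).$$

A schedule is *$\delta$-accurate* if, for every $t$, it obeys the box constraints $\alpha_k^t\le C$ and satisfies $J_t(w_t)\le(1+\delta)J_t^*$. We call $1+\delta$ its ratio.

For $c\ge1$ define the potential $\Phi_c=cS-\frac12\|w\|^2$. If $\alpha$ lies in the box, so does $\alpha/c$. Weak duality applied to $\alpha/c$ gives

$$\Phi_c\le c^2J_t^*. \tag{2}$$

In our normalisation the MPU has a step $h=C/I$, with $I$ an integer, and a parameter $\rho>1$. It adds $h$ to $\alpha_k$ if $m_k\le1$ and $\alpha_k<C$. It subtracts $h$ if $m_k\ge\rho$ and $\alpha_k>0$. We run it to convergence after each arrival.

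Our first algorithm is for the hard margin. It postpones unlearning for as long as the test $\|w\|^2\le\rho S$ certifies the desired margin. This test is adapted from the after-running bound of the MPU.

> **Algorithm 1** The Lazy MPU
>
> **Require:** $\rho=1/f$ and a step $h>0$.
>
> After each arrival, perform the following steps in any order until neither applies.
>
> - If $m_k\le1$, add $h$ to $\alpha_k$.
> - If $m_k\ge\rho$, $\alpha_k>0$ and $\|w\|^2>\rho S$, subtract $h$ from $\alpha_k$.

Our second algorithm is for the soft margin. It treats the room left in the box as a scarce resource and learns only when the loss is large.

> **Algorithm 2** The Cautious Perceptron
>
> **Require:** an integer $\beta\ge30$.
>
> **Define:** $c=1+1/\beta$ and $\Phi=\Phi_c$. Let $A$ always denote the current set $\{k\le t:m_k<1,\ \alpha_k<C\}$, and let $\ell=C\sum_{k\in A}(1-m_k)$.
>
> **Initialise:** $\alpha=0$, $\Psi=0$ and a clock at $0$.
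>
> After the $t$-th arrival, let $\tau$ be the largest power of $1/2$ not exceeding $\min\{\beta^{-2},(\beta CtR^2)^{-1}\}$. While $\ell>\beta\max\{\Psi,S/5\}$, perform a round:
>
> 1. Add $C\tau$ to $\alpha_k$ for all $k\in A$ simultaneously.
> 2. Add the resulting increase of $\Phi$ to $\Psi$, and advance the clock by $\tau$.
> 3. *(Optional erasure.)* Close the current block of rounds if it has lasted at least $1/\beta$ on the clock. If $\beta-1$ closed blocks are now stored, subtract from $\alpha$ all increments made in the oldest one and discard that block.

Since $\tau$ is a non-increasing power of $1/2$, each $\alpha_k$ is a multiple of the current $C\tau$. The box constraints are therefore never violated.

## 3. Theoretical Analysis

A step $\pm h$ on pattern $k$ changes $\Phi_c$ by $\pm h(c-m_k)-\frac12h^2\|y_k\|^2$. Put $\eta=hR^2/2$ and assume $2\eta<\rho-1$. A learning step with $m_k\le1$ does not decrease $\Phi_{1+\eta}$. An unlearning step with $m_k\ge\rho$ increases it by at least $h(\rho-1-2\eta)$. Both the MPU and Algorithm 1 therefore always satisfy

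$$(\rho-1-2\eta)\,U\le\Phi_{1+\eta}. \tag{3}$$

This is inequality (14) of Panagiotakopoulos & Tsampouka (2010), rescaled.

We begin with separable data.

**Theorem 1** *For $1/2\le f<1$ let*

$$u(f)=\frac{2f-1}{2f(1-f)}.$$

*(a) For every $u>u(f)$, Algorithm 1 with $hR^2$ small enough terminates after each arrival, attains $f$ and satisfies $U_t\le u\gamma_t^{-2}$ on every separable sequence. For $f<1/2$ and $hR^2$ small enough, it attains $f$ without unlearning.*

*(b) For every $u<u(f)$ there is a finite separable sequence on which every schedule attaining $f$, online or not, has $U_N\ge u\gamma_N^{-2}$.*

**Proof** In terms of $\rho=1/f$ we have $u(f)=\rho(2-\rho)/(2(\rho-1))$.

(a) Up to time $t$, taking the inner product with the optimal direction gives $\|w\|\ge\gamma_tS$. Hence the right side of (3) is at most $(1+\eta)S-\frac12\gamma_t^2S^2$. This bounds both $S$ and $U$, so the loop terminates.

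At termination all $m_k>1$. Also $\|w\|^2\le\rho S$, since otherwise $\|w\|^2=\sum_k\alpha_km_k$ would supply a pattern eligible for unlearning. Thus $\|w\|^2\le\rho\|w\|/\gamma_t$, which proves (1).

If $\rho>2$, choose $2(1+\eta)\le\rho$. Then $\Phi_{1+\eta}\ge0$ implies $\|w\|^2\le\rho S$ throughout, and nothing is unlearned.

Now let $\rho\le2$ and consider the moment just before an unlearning step. With $\sigma=\gamma_t^2S$,

$$\gamma_t^2\Phi_{1+\eta}\le(1+\eta)\sigma-\tfrac12\max\{\rho\sigma,\sigma^2\}\le\rho\left(1+\eta-\tfrac\rho2\right),$$

because the middle expression increases up to $\sigma=\rho$ and decreases afterwards. The step itself adds $h\le2\eta\gamma_t^{-2}$ to $U$. By (3),

$$\gamma_t^2U_t\le\frac{\rho(2+2\eta-\rho)}{2(\rho-1-2\eta)}+2\eta,$$

and the right side tends to $u(f)$ as $\eta\to0$.

(b) We may assume $1<\rho<2$ and $u>0$. Put $X=\rho/(\rho-1)>2$. Fix $\varepsilon>0$, positive integers $m,n$ and orthonormal vectors $e_0,\dots,e_n$. Define

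$$v_0=e_0,\qquad g_j=\varepsilon\|v_{j-1}\|e_j,\qquad v_j=v_{j-1}+g_j,\qquad K_j=\|v_j\|^2=(1+\varepsilon^2)^j.$$

The sequence has $n$ stages. With $x_i=iX/m$, stage $j$ presents

$$y_{j,i}=\Big(1-\frac1{x_i}\Big)\frac{v_{j-1}}{K_{j-1}}+\frac1{x_i}\frac{g_j}{\|g_j\|^2}$$

in the order $i=m,m-1,\dots,1$.

The vector $v_j$ has inner product exactly $1$ with every pattern of stages $1,\dots,j$. During stage $j$, any schedule attaining $f$ therefore satisfies

$$\gamma_t^{-2}\le K_j,\qquad\|w\|\le\rho\sqrt{K_j},\qquad S=w\cdot v_j. \tag{4}$$

Fix a stage $j$. Let $p_i=w\cdot v_{j-1}/K_{j-1}$ and $q_i=w\cdot g_j/\|g_j\|^2$, evaluated after the arrival of $y_{j,i}$. The condition $w\cdot y_{j,i}\ge1$ reads

$$q_i\ge x_i+(1-x_i)p_i. \tag{5}$$

Patterns of earlier stages are orthogonal to $g_j$, while $y_{j,l}\cdot g_j=1/x_l$. If $V_{j,l}$ is the total amount ever learned on $y_{j,l}$, it follows that

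$$0\le\|g_j\|^2q_i\le\sum_{l\ge i}V_{j,l}/x_l.$$

Sum over $i$, multiply by $X/m$ and use (5). The index $l$ occurs $l$ times, so

$$\sum_lV_{j,l}\ge\|g_j\|^2\,\frac Xm\sum_{i=1}^m\big(x_i+(1-x_i)p_i\big). \tag{6}$$

A schedule could reduce this bound by lowering $p_i$ late in the stage. We show that doing so itself requires unlearning. Put $\rho'=\rho\sqrt{1+\varepsilon^2}$. By (4),

$$p_i\le\rho',\qquad 0\le\varepsilon^2q_i\le\rho'\varepsilon,\qquad S=K_{j-1}(p_i+\varepsilon^2q_i).$$

Let $P=\max\{p_i:x_i\ge1\}$, and let $U^{(j)}$ be the amount unlearned during the stage. The patterns with $x_i<1$ arrive after those with $x_i\ge1$, and $S$ can fall by at most $U^{(j)}$ in between. Hence

$$p_i\ge P-U^{(j)}/K_{j-1}-\rho'\varepsilon\qquad(x_i<1).$$

Together with $p_i\le P$ for $x_i\ge1$, this gives, for every $i$,

$$(1-x_i)p_i\ge(1-x_i)P-U^{(j)}/K_{j-1}-\rho'\varepsilon.$$

The mean $\bar x=X(m+1)/(2m)$ of the $x_i$ exceeds $1$, so $(1-\bar x)P\ge(1-\bar x)\rho'$. Since $\|g_j\|^2=\varepsilon^2K_{j-1}=K_j-K_{j-1}$, inequality (6) becomes

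$$\sum_lV_{j,l}\ge\Lambda\,(K_j-K_{j-1})-X\varepsilon^2U^{(j)},\qquad \Lambda=X\big(\bar x+(1-\bar x)\rho'-\rho'\varepsilon\big).$$

Summing over the stages, we obtain

$$V_N+X\varepsilon^2U_N\ge\Lambda(K_n-1). \tag{7}$$

By (4), $V_N=U_N+S_N\le U_N+\rho K_n$. Therefore

$$\frac{U_N}{K_n}\ge\frac{\Lambda(1-1/K_n)-\rho}{1+X\varepsilon^2}.$$

As $\varepsilon\to0$ and $m\to\infty$ we have $\Lambda\to X\rho/2$, and $X\rho/2-\rho=u(f)$. Choose $\varepsilon$ and $m$, and then $n$, so that the right side exceeds $u$. The claim follows from $K_n\ge\gamma_N^{-2}$. Finally, scaling all patterns to norm at most $R$ leaves $\gamma_N^2U_N$ unchanged. □

**Remark 1** The sharp constant for the total movement $\gamma^2(V+U)$ is $2u(f)+\rho=1/(1-f)$. The upper bound follows from $V+U=2U+S$ and $S\le\rho\gamma^{-2}$. The lower bound follows from (7), $U\le V$ and part (b). Thus a unit-step algorithm with threshold $b$ which attains $f$ needs, in the worst case, essentially $b/((1-f)\gamma^2)$ updates. For small steps, the published bound for the MPU gives $\gamma^2U\lesssim f/(2(1-f))$, whose ratio to $u(f)$ tends to $1$ as $f\to1$.

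**Remark 2** The mean of a random schedule is a schedule, and the constraints and $U$ are convex. All our lower bounds therefore hold in expectation for randomised algorithms. Theorem 1(b) also survives independent sampling. Give its patterns rapidly decreasing probabilities. In a long enough sample they first appear in the prescribed order with probability arbitrarily close to one, and the coefficients of repeated patterns may be merged.

**Remark 3** The same function $u(f)$ governs $p$-norm Perceptrons for $2\le p<\infty$. There $a=\sum_k\alpha_ky_k\in\ell_p$, and the classifier is $w=\nabla\frac12\|a\|_p^2$, measured in the dual norm. The proof of (a) applies with $\eta=(p-1)hR^2/2$, by $w\cdot a=\|a\|_p^2$ and the standard inequality

$$\tfrac12\|a+z\|_p^2\le\tfrac12\|a\|_p^2+w\cdot z+\tfrac{p-1}2\|z\|_p^2.$$

For (b), fix the Euclidean sequence for a slightly smaller fraction $f'$. By Dvoretzky's (1961) theorem, its span embeds in $\ell_p$ with distortion arbitrarily close to $1$. As the distortion tends to $1$, the maximum margins converge to the Euclidean ones. By convexity, so do the gradients restricted to the span, uniformly on bounded sets. A schedule attaining $f$, multiplied by a factor close to $1$, then attains $f'$ in the Euclidean sense.

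We now drop separability. Fix $C$ and $R$. Let $u_1(\delta)$ be the infimum of the numbers $u$ for which some online algorithm is $\delta$-accurate and satisfies $U_t\le uJ_t^*$ at all times on every sequence. The first result concerns high accuracy.

**Theorem 2** *With $\rho=\sqrt{1+\delta}$,*

$$\frac{\rho(2-\rho)}{\rho-1}\le u_1(\delta)\le\frac1{\rho-1}.$$

*The upper bound is approached by the MPU as its step tends to zero. The lower bound holds for all schedules, even without the box constraints.*

**Proof** By (2) and (3), the MPU has $U_t\le(1+\eta)^2J_t^*/(\rho-1-2\eta)$. Since $S\le Ct$, it terminates. At termination, $m_k\le1$ implies $\alpha_k=C$, and $\alpha_k>0$ implies $m_k<\rho$. Thus $C(1-m_k)_+\le\alpha_k(\rho-m_k)$ for every $k$. Summing gives

$$J_t(w)\le\Phi_\rho\le\rho^2J_t^*. \tag{8}$$

Letting $\eta\to0$ proves the upper bound.

For the lower bound we may assume $\rho<2$. Choose $\rho<\hat\rho<2$ and $0<u<u(1/\hat\rho)$. Take the corresponding sequence of Theorem 1(b) and repeat each pattern $M$ times. Merge the coefficients of the copies and observe the schedule only after each last copy.

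Since $J_t^*\le1/(2\gamma_t^2)$, accuracy implies $\|w_t\|\le\rho/\gamma_t$ and $CM(1-m_k)\le\rho^2/(2\gamma_N^2)$. For large $M$ this gives $m_k\ge\rho/\hat\rho$. The schedule multiplied by $\hat\rho/\rho$ then attains $1/\hat\rho$. Hence

$$U_N\ge(\rho/\hat\rho)\,u\gamma_N^{-2}\ge2(\rho/\hat\rho)\,uJ_N^*.$$

Let $u\to u(1/\hat\rho)$ and then $\hat\rho\to\rho$. □

For large $\delta$ the upper bound of Theorem 2 can be improved exponentially.

**Theorem 3** *Algorithm 2 terminates after each arrival. With erasure it satisfies*

$$J_t(w_t)\le(\beta+9)J_t^*,\qquad U_t\le e^{7-\beta}J_t^*. \tag{9}$$

*Without erasure it never unlearns, and*

$$J_t(w_t)\le\Big(\beta+9+17\beta^2e^{-\beta}\big(1+R\sqrt{10J_t^*}\big)\Big)J_t^*. \tag{10}$$

**Proof** In step 1 of a round, $\Delta S=C\tau|A|$ and $w\cdot\Delta w=\Delta S-\tau\ell$. The choice of $\tau$ gives $\|\Delta w\|^2\le R^2(\Delta S)^2\le\Delta S/\beta$. Therefore

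$$\Delta\Psi\ge\tau\ell+\frac{\Delta S}{2\beta}\ge\beta\tau\max\{\Psi,S/5\}+\frac{\Delta S}{2\beta}. \tag{11}$$

Summing (11) gives $S\le V\le2\beta\Psi$. Moreover $1+\beta\tau\ge e^{(\beta-1)\tau}$, because $\beta\tau\le1/\beta$. Over clock time $T$, the quantity $\Psi$ thus grows by a factor of at least $e^{(\beta-1)T}$.

We claim that at every moment

$$\Phi\ge(1-1/\beta)\Psi\ge0. \tag{12}$$

Without erasure $\Phi=\Psi$. With erasure, $\Psi-\Phi$ is the sum of the drops of $\Phi$ at erasures, and we argue by induction on them. As long as (12) holds, $\|w\|^2\le2cS\le5\beta\Psi$.

Let $\Psi_i$ be the value of $\Psi$ when block $i$ closes, so that $\Psi_{i+1}\ge e^{1-1/\beta}\Psi_i\ge2\Psi_i$. Let $\mu_i$ and $d_i$ be the contributions of block $i$ to $S$ and $w$. Then $\mu_i\le2\beta\Psi_i$. No erasure occurs inside a block, so $d_i$ is the difference of the weight vectors at its two ends. Hence $\|d_i\|\le2\sqrt{5\beta\Psi_i}$.

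Block $i$ is erased when block $j=i+\beta-2$ closes, and $\Psi_i\le e^{3-\beta}\Psi_j$. The resulting drop of $\Phi$ is at most

$$c\mu_i+\|w\|\|d_i\|+\tfrac12\|d_i\|^2\le23\beta\sqrt{\Psi_i\Psi_j}\le23\beta e^{(3-\beta)/2}\Psi_j.$$

The $\Psi_j$ at least double, so the drops sum to at most $46\beta e^{(3-\beta)/2}\Psi$. For $\beta\ge30$ this is less than $\Psi/\beta$, which proves (12).

From (12) and (2) we get $cS\le\Phi+cS=\Phi_{2c}\le4c^2J_t^*$ and $\frac12\|w\|^2\le cS$. Consequently

$$S\le5J_t^*,\qquad\tfrac12\|w\|^2\le5J_t^*,\qquad\Psi\le\frac{c^2J_t^*}{1-1/\beta}\le(1+4/\beta)J_t^*. \tag{13}$$

Each round increases $\Psi$ by at least $C\tau/(2\beta)$, so the loop terminates. At termination, (13) and the stopping condition give

$$\tfrac12\|w\|^2+\ell\le(\beta+9)J_t^*. \tag{14}$$

The left side omits from $J_t(w)$ only the loss of saturated patterns, meaning those with $\alpha_k=C$.

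With erasure, the stored rounds cover clock time at most $(\beta-1)(\beta^{-1}+\beta^{-2})<1$. No pattern is ever saturated, and (14) is the first part of (9). Throughout block $i+1$ we have $S\ge\mu_i$, so (11) gives $\mu_i\le5\Psi_{i+1}$. If $i$ is the last erased block, then

$$U_t=\sum_{l\le i}\mu_l\le10\Psi_{i+1}\le10e^{4-\beta}\Psi\le e^{7-\beta}J_t^*.$$

Without erasure, suppose that $n_s\ge1$ patterns are saturated when the clock reads $T$. Then $T\ge1$. Return to the first end of a round at which the clock read at least $T-1+1/\beta$, and denote the values at that moment by $S'$ and $\Psi'$.

Since then the clock has advanced by at most $1-1/\beta$. Each of the $n_s$ patterns therefore already had $\alpha_k\ge C/\beta$. The clock has also advanced by at least $1-\beta^{-1}-\beta^{-2}$, so $\Psi'\le e^{2-\beta}\Psi$. Thus

$$Cn_s\le\beta S'\le2\beta^2\Psi'\le17\beta^2e^{-\beta}J_t^*.$$

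Every hinge loss is at most $1+R\|w\|$. With (13) and (14), this proves (10). □

The next theorem shows that both versions of Algorithm 2 are essentially optimal.

**Theorem 4** *For every integer $\kappa\ge12$ there is a sequence of $N=O(\kappa^7e^{2\kappa})$ patterns on which every $(\kappa-1)$-accurate schedule, online or not, has*

$$U_N\ge e^{-\kappa-9}J_N^*.$$

*The constant in the bound on $N$ depends only on $CR^2$.*

**Proof** Replacing $y_k$ by $\sqrt C\,y_k$ and $\alpha$ by $\alpha/C$ preserves the $m_k$ and divides both $J$ and $U$ by $C$. We may therefore take $C=1$. Put

$$n=\lceil\kappa^2e^{\kappa+9}/R^2\rceil,\qquad T=\kappa(\kappa+9),\qquad B_j=n(1+1/\kappa)^j,$$

$$\Delta_j=B_j-B_{j-1}=\frac{B_j}{\kappa+1},\qquad X_j=\frac{\kappa B_j}{nR}.$$

Let $e_0,\dots,e_T$ be orthonormal. The sequence starts with $n$ copies of $-Re_0$. Stage $j=1,\dots,T$ then presents $\lceil\kappa^2B_j\rceil$ copies of each of

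$$y_{j,i}=\frac{e_j}{\sqrt{2\Delta_j}}+\frac i\kappa\,\frac{e_0}{X_j},\qquad i=\kappa-1,\kappa-2,\dots,1,$$

in this order. The $e_0$-component of each $y_{j,i}$ is at most $R/\kappa$, and

$$\|y_{j,i}\|^2\le\frac\kappa{2n}+\frac{R^2}{\kappa^2}\le R^2.$$

Since $B_T\le ne^{\kappa+9}$, the length of the sequence is as stated.

The vector $\sum_{l\le j}\sqrt{2\Delta_l}\,e_l$ incurs loss only on the first $n$ patterns. It shows that $J_t^*\le B_j$ during stage $j$, so an accurate schedule has $J_t(w)\le\kappa B_j$. The loss of the first $n$ patterns is at least $nR\,w\cdot e_0$. Hence

$$w\cdot e_0\le X_j. \tag{15}$$

After the last copy of $y_{j,i}$ arrives, accuracy also forces $w\cdot y_{j,i}\ge1-1/\kappa$. Only patterns of stage $j$ have an $e_j$-component. Let $V_{j,l}$ be the total amount ever learned on the copies of $y_{j,l}$. Using (15), we obtain

$$\sum_{l\ge i}V_{j,l}\ge2\Delta_j\Big(1-\frac{i+1}\kappa\Big).$$

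Summing over $i=1,\dots,\kappa-1$ gives $\sum_llV_{j,l}\ge\Delta_j(\kappa-1)(\kappa-2)/\kappa$. Learning on the patterns of stage $j$ therefore contributes to $w\cdot e_0$ at least

$$\sum_l\frac{lV_{j,l}}{\kappa X_j}\ge nR\,\frac{(\kappa-1)(\kappa-2)}{\kappa^3(\kappa+1)}\ge nR\,\frac{\kappa-4}{\kappa^3}.$$

Over all $T$ stages the contribution is at least

$$nR\,\frac{(\kappa+9)(\kappa-4)}{\kappa^2}\ge nR\Big(1+\frac2\kappa\Big).$$

Because of the box constraints, the first $n$ patterns can cancel at most $nR$ of this. Unlearning can cancel at most $U_NR/\kappa$. By (15),

$$\frac{2nR}\kappa-\frac{U_NR}\kappa\le w_N\cdot e_0\le X_T\le\frac{\kappa e^{\kappa+9}}R\le\frac{nR}\kappa.$$

Thus $U_N\ge n\ge e^{-\kappa-9}B_T\ge e^{-\kappa-9}J_N^*$. □

**Corollary 1** *(a) There are absolute constants $c_1,c_2>0$ such that, for all $\delta,C,R>0$,*

$$\frac{c_1}{e^\delta-1}\le u_1(\delta)\le\frac{c_2}{e^\delta-1}.$$

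*Moreover $\delta\,u_1(\delta)\to2$ as $\delta\to0$.*

*(b) Fix $C$ and $R$. Among online algorithms which are told $N$, obey the box constraints and never unlearn, the best worst-case ratio is $\frac12\ln N\pm O(\ln\ln N)$.*

**Proof** For the lower bound in (a), use Theorem 2 when $\delta\le1$. Otherwise use Theorem 4 with $\kappa=\max\{12,\lceil1+\delta\rceil\}$. For the upper bound, use Theorem 2 when $\delta<38$. Otherwise use (9) with $\beta=\lfloor\delta\rfloor-8$. The limit follows from Theorem 2.

For (b), let $N$ be large and apply (10) with $\beta=\lceil\frac12\ln N+2\ln\ln N\rceil$. Since $J_t^*\le CN$, the last term of the ratio is $O(1)$. Conversely, Theorem 4 excludes the ratio $\kappa$ whenever its sequence has at most $N$ patterns. This allows $\kappa=\frac12\ln N-\frac72\ln\ln N-O(1)$. □

**Remark 4** The 2-norm soft margin problem is a hard margin problem in an extended space. By Theorem 1(a), every ratio above $4$ is attainable there without unlearning. Corollary 1(b) thus separates the two soft margin problems, each taken with its own dual constraints.

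**Remark 5** Simply removing unlearning from the MPU, which gives a capped Perceptron of the Guyon–Stork type, is much worse than Algorithm 2. Present $n$ copies of each of $Re_0$ and $-Re_0$. At convergence all are saturated and $w=0$. Then present $\lceil n/C\rceil$ copies of $(e_0+e_1)/\sqrt n$. Convergence forces $w\cdot e_0>\sqrt n/2$, so the objective is $\Omega(n^{3/2})$. The vector $\sqrt n\,e_1$ has objective $O(n)$, and the ratio is $\Omega(\sqrt N)$.

Finally, we allow patterns to be deleted as well as inserted. A deleted pattern must have coefficient zero, and $J_t$ refers to the patterns currently present.

**Theorem 5** *Fix $C,R,\delta>0$, and suppose at most $N$ patterns are present at any time.*

*(a) The MPU stays $\delta$-accurate through any sequence with $D$ deletions using $U=O(N+D\sqrt N)$. If each deleted pattern is chosen uniformly among those present, the expectation of $U$ is $O(N+D)$.*

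*(b) For all large $N$ there are sequences, with $D$ arbitrarily large, on which every $\delta$-accurate schedule has $U=\Omega(D\sqrt N)$.*

**Proof** (a) Take $\rho=\sqrt{1+\delta}$ and a fixed step with $2\eta<\rho-1$. On a deletion, set the coefficient to zero and resume the MPU. The deletion adds at most $C$ to $U$ and lowers $\Phi_{1+\eta}$ by

$$\alpha_k(1+\eta-m_k)+\tfrac12\alpha_k^2\|y_k\|^2. \tag{16}$$

The potential never exceeds $(1+\eta)CN$, so the MPU terminates after every operation and (8) applies. In particular $|m_k|\le R\rho\sqrt{2CN}$ before a deletion, and (16) is $O(\sqrt N)$. Since $\sum_k\alpha_km_k\ge0$, the average of (16) over the patterns present is at most $(1+\eta)C+C^2R^2/2$. Adding these drops to the right side of (3) proves both bounds.

(b) Take $C=1$, $\kappa=\lceil1+\delta\rceil$, $m=128\kappa$ and a large $r$. Let $e_0$ and $e_i,e_i'$ $(1\le i\le m)$ be orthonormal. Insert permanently $M=\lceil8\kappa r^2\rceil$ copies of each

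$$y_i=(e_0+e_i+e_i')/r.$$

A sweep runs through $i=1,\dots,m$. For each $i$ it inserts $P=\lceil16\kappa r/R\rceil$ copies of $z_i=-\frac R2(e_0+e_i)$ and then deletes them. We can choose $r=\Theta(\sqrt N)$ with $mM+P\le N$.

Consider the moment when all copies of $z_i$ are present. The vector $r(e_0-e_i+e_i')$ has objective $\frac32r^2+P\le2r^2$. An accurate schedule therefore has objective at most $2\kappa r^2$, which implies

$$w\cdot(e_0+e_i)\le r/4,\qquad w\cdot y_i\ge3/4,\qquad\|w\|^2\le4\kappa r^2.$$

Let $A_l=r\,w\cdot e_l'$ be the total coefficient of the copies of $y_l$. The first two inequalities give $A_i\ge r^2/2$. The third allows at most $64\kappa$ indices with $A_l\ge r^2/4$.

Thus every $A_i$ reaches $r^2/2$ during a sweep, but at the last of these moments at least $64\kappa$ of them are below $r^2/4$. Each sweep unlearns at least $16\kappa r^2$ and contains $128\kappa P=O(r)$ deletions. Repeating the sweep proves the claim. □

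## 4. Implementation

Algorithm 1 adds only two scalars to the state of the MPU, namely $S$ and $\|w\|^2$. Both can be updated from the inner product already computed for the current pattern. The analysis permits any order of admissible steps. Active sets and multiple updates may therefore be used, provided each constituent step meets its condition.

Algorithm 2 additionally stores $\Psi$ and, with erasure, the increments of at most $\beta-1$ blocks. Neither algorithm needs $\gamma_t$ or $J_t^*$, and both can be run with kernels. Our optimality claims concern the movement of the coefficients and not running time. We report no experiments.

## 5. Conclusions

For classifiers which maintain a non-negative expansion and must be accurate on every prefix, unlearning is unavoidable and its amount can be determined. In the separable case the sharp constant is $(2f-1)/(2f(1-f))$, whose zero is the classical Perceptron's guarantee. For the box-constrained 1-norm soft margin problem the amount has order $1/(e^\delta-1)$, and forbidding unlearning costs a factor of about $\frac12\ln N$. Knowledge of future patterns improves none of these worst-case bounds.

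The lower bounds do not constrain a batch solver which answers only once, and the sharp hard margin constant uses unbounded dimension and unbounded $R/\gamma$. The exact value of $u_1(\delta)$ at intermediate accuracy, and the sharp constants in fixed dimension, remain open.
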